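# A Short Regret Analysis of the High-Confidence Tree Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The high-confidence tree algorithm (HCT) maximizes a noisy function by refining a hierarchical partition of its domain. Shang 2017 showed that its regret is $O((\log(n/\delta))^{1/(d+2)}n^{(d+1)/(d+2)})$ with probability $1-\delta$, assuming smoothness only on the cells that contain a maximizer. We give a short proof of this theorem for the same algorithm. Each node is examined at a single round, that of its last pull, where the stopping rule lets us charge its regret to its own pulls and those of its parent. No bound on the depth of the tree is needed, and the only result we quote is Hoeffding's lemma. The resulting bound holds for all horizons simultaneously.

**Keywords** — global optimization, hierarchical bandits, cumulative regret, near-optimality dimension.

## Introduction

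In black box optimization, a learner looks for the maximum of a function that it can only observe through noisy evaluations. Hierarchical bandit algorithms arrange the domain into a tree of cells and refine those that may contain a maximizer. Two examples are HOO (Bubeck et al. 2011) and HCT (Azar et al. 2014), both first analyzed in terms of a dissimilarity on the domain. Grill et al. 2015 proposed a weaker assumption that involves only the function and the partition. The main theorem of Shang 2017 (Theorem 11, see also Shang et al. 2019) states that HCT keeps its regret rate under this assumption.

Its proof adapts that of Azar et al. 2014. It bounds the depth of the tree, takes a union bound over all nodes up to that depth, and splits the regret into a failure term, a martingale term and a sum of confidence widths. The deep part of that sum then requires a long computation with last visit times. Li et al. 2021 extend the analysis to other confidence widths and smoothness profiles, and keep the same three terms. We know of no shorter proof in the literature.

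For the zooming algorithm in metric spaces, Kleinberg et al. 2008 give a much shorter analysis (see also Slivkins 2019). We borrow two of its devices: requiring concentration only for arms that have been played, and bounding the gap of an arm at its last pull. That analysis finishes by counting arms of similar gap with a packing argument. This step is unavailable here, since there is no metric and a deep cell can be very poor even when its parent is nearly optimal.

**Contribution** The proof is simplified in two ways.

(i) We bound the regret of a deep node by the resolution of its parent times the number of pulls of the two nodes, up to a factor 2. These bounds add up immediately. This replaces the longest part of the earlier proof and is our main new step.

(ii) We carry the two devices above over to HCT. This removes the depth lemma and the three-term decomposition of the regret.

**Structure** Section 1 sets up the problem. Section 2 describes HCT, states the theorem and compares the proofs. Appendix A contains the whole proof. Appendix B, which the proof does not use, shows that the exponent $d$ has to be read as we read it.

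## 1 Problem Formulation

Let $f:\mathcal X\to[0,1]$ attain its maximum $f^*$ at $\mathbf x^*$. At round $t$, the learner chooses $\mathbf x_t$ from the history $\mathcal F_{t-1}$ and receives a reward $r_t\in[0,1]$ with $\mathbb E[r_t\mid\mathcal F_{t-1}]=f(\mathbf x_t)$. This includes the bounded independent rewards of Shang 2017.

**Definition 1** (Cumulative regret). *The symbol $R_n$ denotes either of*
$$\sum_{t=1}^n\big(f^*-f(\mathbf x_t)\big)\qquad\text{and}\qquad\sum_{t=1}^n(f^*-r_t).$$

Shang 2017 uses both versions, and our proof treats them together.

We are given an infinite binary tree. Each node $v$ has a cell $\mathcal P_v$ and a representative point $x_v\in\mathcal P_v$. The cell of the root, at depth $0$, is $\mathcal X$, and the cells of the two children of $v$ partition $\mathcal P_v$. For $\nu>0$ and $\rho\in(0,1)$, write $\varepsilon_h:=\nu\rho^h$ for the resolution at depth $h$.

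**Assumption 1** (Local smoothness). *For every $h\ge0$, we have $f\ge f^*-\varepsilon_h$ on the cell of depth $h$ that contains $\mathbf x^*$.*

This is Assumption 3 of Shang 2017. It also follows from Assumption 2 there, by items (i) and (iv) with $\mathbf x=\mathbf x^*$, so both are covered.

**Definition 2** (Near-optimality dimension). *Let $\mathcal N_h$ be the number of cells of depth $h$ on which $\sup f\ge f^*-3\varepsilon_h$. An exponent $d\ge0$ is admissible, with constant $C$, if*
$$\mathcal N_h\le C\rho^{-dh}\qquad\text{for all }h\ge0.\tag{1}$$
*The near-optimality dimension is the infimum of the admissible exponents.*

We work with any admissible $d$. This means the dimension itself when the infimum is attained, and any larger number in general. Shang 2017 uses (1) in the same way, in Eq. 19 there. Appendix B shows that the bound can be false at an infimum that is not attained.

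## 2 High-Confidence Tree

### 2.1 HCT Algorithm

The inputs are $\nu$, $\rho$, a confidence level $\delta\in(0,1)$, and constants $c\ge2$ and $c_1>0$. Shang 2017 takes $c=2/\sqrt{1-\rho}$ and $c_1=(\rho/(3\nu))^{1/8}$. Put
$$t^+:=2^{\lceil\log_2t\rceil},\qquad \tilde\delta(t):=\min\{c_1\delta/t,\,1/2\},\qquad \ell_t:=c^2\log\big(1/\tilde\delta(t^+)\big).$$
The sequence $\ell_t$ is nondecreasing, with $\ell_t\ge1$ and $e^{-\ell_t}\le(c_1\delta/t)^4$.

Pulling a node $v$ means evaluating $x_v$. Let $T_v(t)$ be the number of pulls of $v$ before round $t$, and $\hat\mu_v(t)$ their average reward. For $v$ of depth $h\ge1$, the confidence width and the threshold are
$$w_v(t):=\sqrt{\ell_t/T_v(t)},\qquad \tau_h(t):=\lceil\ell_t/\varepsilon_h^2\rceil .$$
HCT maintains a finite subtree, whose non-root nodes carry the values
$$U_v(t):=\hat\mu_v(t)+\varepsilon_h+w_v(t),\qquad
B_v(t):=\begin{cases}U_v(t)&\text{if $v$ is a leaf,}\\ \min\Big\{U_v(t),\ \max\limits_{v'\text{ child of }v}B_{v'}(t)\Big\}&\text{otherwise.}\end{cases}$$
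If $T_v(t)=0$, then $w_v(t)=U_v(t)=+\infty$.

> **Algorithm 1: HCT.** The initial tree consists of the root and its children. At round $t=1,2,\dots$:
>
> 1. Move from the root to a child with the largest $B$-value.
> 2. While the current node $v$, of depth $h$, is not a leaf and $T_v(t)\ge\tau_h(t)$, move to a child with the largest $B$-value.
> 3. Pull the node $v_t$ so reached.
> 4. If $v_t$ is a leaf of depth $h$ that now has at least $\tau_h(t+1)$ pulls, expand it by adding its children.

Let $P_t$ be the path followed at round $t$, without the root. Since thresholds never decrease, step 4 keeps every leaf below its threshold. Moreover, $T_v(t)\ge\tau_h(t)$ is equivalent to $w_v(t)\le\varepsilon_h$. So if $v_t$ has depth $h$ and parent $u$, we have the *stopping rule*
$$w_{v_t}(t)>\varepsilon_h,\qquad\text{and}\qquad w_u(t)\le\varepsilon_{h-1}\ \text{ if }h\ge2.\tag{2}$$

*Remark 1.* The pseudo-code of Shang 2017 refreshes all $U$-values only when $t$ is a power of two. A stored value may therefore use $\ell_{t'}$ for some $t'\in(t/2,t]$, in which case $\ell_{t'}\le\ell_t\le\ell_{t'}+c^2\log2\le2\ell_{t'}$. To cover this implementation too, we use only the following property of finite $U$-values:
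$$w_v(t)/\sqrt2\ \le\ U_v(t)-\hat\mu_v(t)-\varepsilon_h\ \le\ w_v(t).\tag{3}$$

### 2.2 Analysis

**Theorem 3.** *Suppose that Assumption 1 and (1) hold. With probability at least $1-\delta$, for all integers $n,H\ge1$, the regret of HCT satisfies*
$$R_n\le\lceil c_1^4\rceil+\frac{2C\rho^d(\nu+3\ell_n)}{\nu(1-\rho)}\,\rho^{-(d+1)H}+6\nu\rho^Hn.\tag{4}$$
*On the same event, for all $n\ge2$,*
$$R_n\le O\Big(\big(\log(n/\delta)\big)^{1/(d+2)}\,n^{(d+1)/(d+2)}\Big),\tag{5}$$
*where the implied constant depends only on $\nu,\rho,C,d,c$ and $c_1$.*

Inequality (5) is Theorem 11 of Shang 2017. The proof is in Appendix A.

### 2.3 Discussion

We keep three standard ingredients from Azar et al. 2014 and Shang 2017: optimism of the $B$-values (used earlier by Bubeck et al. 2011), the count of nodes with a near-optimal parent, and the cut at a depth $H$. The other steps change as follows.

| Appendix B of Shang 2017 | This proof |
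|---|---|
| Depth bound, then a union bound over all possible nodes (Lemmas 13, 14) | A union bound over rounds and pull counts |
| Separate bound on the regret when confidence fails (Lemma 15) | One event for the whole run |
| A second concentration argument for the noise (Eq. 6) | Not needed, as optimism controls $\hat\mu_v$ directly |
| Sums of widths over rounds, compared with integrals | One inequality per node |
| Cauchy–Schwarz and reindexing of last visit times (Eqs. 21–23) | The single line (9) |

The last row matters most. The earlier proof already uses the fact that expanding a deep node consumes many pulls. It applies this fact after summing over the tree, so it must match logarithmic factors taken at different times. We compare a node with its parent at one round, where both thresholds contain the same $\ell_t$, and this factor cancels.

Nothing is lost in the rate or in the leading constants. The last two terms of (4) are those of Eq. 24 in Shang 2017, with $6$ in place of $12$ and with $2\nu+6\ell_n$ in place of $12c^2\log(2/\tilde\delta(n))\ge12\ell_n$. In addition, one event serves all horizons, and $c=2$ is allowed for every $\rho$.

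*Remark 2.* For a $K$-ary tree, the same proof gives (4) with $KC$ in place of $2C$ and $2(K+1)$ in place of $6$.

## Conclusion

The regret bound of HCT follows from optimism and the two halves of its stopping rule, both read at the last pull of each node. The first half limits the cost of a shallow node. The second charges the cost of a deep node to pulls that were actually made.

**Future Work** It would be interesting to see whether the same accounting shortens the analysis of HCT with correlated rewards in Azar et al. 2014.

## Appendices

## A Regret Analysis for HCT

We use Hoeffding's lemma (Hoeffding 1963): if $X$ takes values in $[0,1]$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for every real $\lambda$.

Let $t_0:=\lceil c_1^4\rceil$, and let $\mathcal E$ be the event that
$$|\hat\mu_v(t)-f(x_v)|\le w_v(t)/\sqrt2\qquad\text{for all $t>t_0$ and all $v$ with }T_v(t)\ge1.$$

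**Lemma 4.** $\mathbb P[\mathcal E]\ge1-\delta$.

*Proof.* We identify a node by the round of its first pull. Fix integers $j,s\ge1$ and $t\ge j+s$. Set $a_k=1$ if $k$ is one of the first $s$ rounds, from round $j$ on, at which $v_j$ is pulled, and $a_k=0$ otherwise. Then $a_k$ is $\mathcal F_{k-1}$-measurable and $\sum_ka_k\le s$. Let
$$Z:=\sum_{k<t}a_k\big(r_k-f(\mathbf x_k)\big).$$
Applying Hoeffding's lemma conditionally at each round gives $\mathbb E\exp\big(\lambda Z-\frac{\lambda^2}{8}\sum_{k<t}a_k\big)\le1$, hence $\mathbb E\,e^{\lambda Z}\le e^{\lambda^2s/8}$. Markov's inequality with $\lambda=\pm\sqrt{8\ell_t/s}$ yields
$$\mathbb P\Big[|Z|>\sqrt{s\ell_t/2}\Big]\le2e^{-\ell_t}\le2(c_1\delta/t)^4.$$
If $\mathcal E$ fails at $(t,v)$, this deviation occurs with $j$ the round of the first pull of $v$ and $s=T_v(t)$. For each $t$ there are fewer than $t^2/2$ pairs $(j,s)$, so
$$\mathbb P[\mathcal E^c]\le\sum_{t>t_0}\frac{c_1^4\delta^4}{t^2}\le\frac{c_1^4\delta^4}{t_0}\le\delta.\qquad\square$$

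**Lemma 5.** *On $\mathcal E$, let $t>t_0$, and let $v\in P_t$ have depth $h$ and $T_v(t)\ge1$. Then both $f^*-\hat\mu_v(t)$ and $f^*-f(x_v)$ are at most $\varepsilon_h+2w_v(t)$.*

*Proof.* The following holds for every real $a$.

$(\star)$ *If $U\ge a$ at all non-root nodes of some root-to-leaf branch, then $U\ge a$ on $P_t$.*

Indeed, $B\ge a$ on that branch, by induction from the leaf. So $B\ge a$ at the first node of $P_t$. Along $P_t$ the $B$-values do not decrease, because the $B$-value of a node is at most that of its best child. Since $U\ge B$, this proves $(\star)$.

On the branch whose cells contain $\mathbf x^*$, a node $z$ of depth $m\ge1$ has $U_z(t)\ge f(x_z)+\varepsilon_m\ge f^*$. This is trivial if $z$ has not been pulled, apart from the last inequality, which is Assumption 1. Otherwise the first inequality follows from (3) and $\mathcal E$. Now $(\star)$, (3) and $\mathcal E$ give
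$$f^*\le U_v(t)\le\hat\mu_v(t)+\varepsilon_h+w_v(t)\le f(x_v)+\varepsilon_h+2w_v(t).\qquad\square$$

*Proof of Theorem 3.* Assume $\mathcal E$, and fix $n,H\ge1$. Let $N_v$ be the number of pulls of $v$ in the first $n$ rounds, and $R(v)$ their contribution to $R_n$. Each round costs at most $1$, so the nodes with no pull in $(t_0,n]$ contribute at most $t_0$ in total. Let $V$ be the set of the other nodes.

**Step 1: The last pull.** Let $v\in V$ have depth $h$ and parent $u$. Let $t\in(t_0,n]$ be the last round up to $n$ at which it is pulled, and put $s:=T_v(t)=N_v-1$. If $s\ge1$, Lemma 5 and (2) show that the first $s$ pulls cost at most $3s\,w_v(t)=3\sqrt{\ell_ts}$, for either version of the regret. Adding the last pull, we get, also when $s=0$,
$$R(v)\le1+3\sqrt{\ell_ts}.\tag{6}$$
Since $T_u(t)\le N_u$, the stopping rule (2) at this same round gives
$$\sqrt s\le\sqrt{\ell_t}/\varepsilon_h,\qquad\text{and}\qquad\sqrt{\ell_t}\le\varepsilon_{h-1}\sqrt{N_u}\ \text{ if }h\ge2.\tag{7}$$

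**Step 2: Nodes of depth $h\le H$.** By (6) and the first half of (7),
$$R(v)\le1+3\ell_n/\varepsilon_h\le(\nu+3\ell_n)/\varepsilon_h.$$
The cell of $u$ is among those counted by $\mathcal N_{h-1}$. This is clear if $u$ is the root. Otherwise $u\in P_t$, and Lemma 5 with (2) gives $f^*-f(x_u)\le3\varepsilon_{h-1}$. So $V$ has at most $2C\rho^{-d(h-1)}$ nodes of depth $h$, and depths $1,\dots,H$ contribute at most
$$\sum_{h=1}^H2C\rho^{-d(h-1)}\,\frac{\nu+3\ell_n}{\nu\rho^h}\le\frac{2C\rho^d(\nu+3\ell_n)}{\nu(1-\rho)}\,\rho^{-(d+1)H}.\tag{8}$$

**Step 3: Nodes of depth $h>H$.** By (6), the bound $\ell_tN_v\ge1$ and the second half of (7),
$$R(v)\le4\sqrt{\ell_tN_v}\le4\varepsilon_H\sqrt{N_uN_v}\le2\varepsilon_H(N_u+N_v).\tag{9}$$
In the sum over these nodes, any node appears at most once as $v$ and at most twice as $u$. The pull counts add up to $n$, so the sum is at most $6\varepsilon_Hn$. Together with (8), this proves (4).

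To deduce (5), let $n\ge2$ and $\eta:=(\log(n/\delta)/n)^{1/(d+2)}$. We must show $R_n\le O(n\eta)$. If $\eta\ge1$, this follows from $R_n\le n$. Otherwise choose $H\ge1$ with $\rho\eta<\rho^H\le\eta$. We have
$$n\eta\ge\log2,\qquad \nu+3\ell_n=O(\log(n/\delta)),\qquad \log(n/\delta)\,\eta^{-(d+1)}=n\eta,$$
so each term of (4) is $O(n\eta)$. $\square$

## B Admissibility of the Exponent

**Proposition 6.** *There is a noiseless instance that satisfies Assumption 1 and has near-optimality dimension $0$, on which HCT with the constants of Shang 2017 has $R_n=\Omega(\sqrt n\log n)$. Hence (5) can fail at an infimum that is not admissible.*

*Proof.* Take $\mathcal X=\{0,1\}^{\mathbb N}$, $\nu=1$ and $\rho=1/4$, so that $c_1<1$. Nodes are finite words, $\mathcal P_v$ is the set of sequences that begin with $v$, and $x_v:=v0111\cdots$. Call a word *good* if it contains at most one $1$. Let $k(x)\le\infty$ be the supremum of the lengths of the good prefixes of $x$, and put $f(x):=1-4^{-k(x)}$.

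Assumption 1 holds at $\mathbf x^*=000\cdots$. Good cells contain a maximizer, and $f\le1-4\varepsilon_h$ on every other cell of depth $h$. So $\mathcal N_h=h+1$ and the dimension is $0$. A node $v$ of depth $m$ has $1-f(x_v)\ge\varepsilon_m/16$. If it is good, then $1-f(x_v)\le\varepsilon_m/4$, and so $U_v\ge1+\frac34\varepsilon_m$.

Suppose that a node of depth $h+1\ge3$ is pulled by round $n$. At that round its parent has $U\le1+2\varepsilon_h$, by (2) and (3), whereas good nodes of depths $1,\dots,h-1$ have $U\ge1+3\varepsilon_h$. Prefixes of good words are good, so by $(\star)$ no good leaf has depth less than $h$. All $h$ good nodes of depth $h-1$ have therefore been expanded.

A node of depth $h-1$ that is expanded at round $t$ has at least $\ell_t16^{h-1}$ pulls. Thus $t\ge16^{h-1}$ and $\ell_t\ge4\log t\ge h$. It follows that $n\ge h^216^{h-1}$, hence $4^h=O(\sqrt n/\log n)$. Each of the first $n$ rounds therefore costs $\Omega(\log n/\sqrt n)$. $\square$
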